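\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\loss}{\mathrm{loss}}

\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{model}{Model}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{The Symmetric Laplacian Is the Optimal Degree Normalization\\ in Sparse Random Dot Product Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network can be embedded using its adjacency matrix, its symmetric Laplacian, or any of the matrices $D^{-\alpha}AD^{-\alpha}$. Comparisons of their Gaussian limits have suggested that none of these is best in general. We show that a best normalization exists. Once the embeddings are put on a common scale, the symmetric Laplacian has the smallest limiting squared-error matrix in every sparse random dot product graph. The competitors include all degree powers and degree regularizations, even when tuned with knowledge of the truth. The Laplacian is also asymptotically minimax among all estimators, and its rows attain the Cram\'er--Rao bound exactly when the model is a full-rank degree-corrected block model. In such models we determine the misclassification exponent of row-normalized spectral clustering. Without degree heterogeneity it does not depend on $\alpha$. With any heterogeneity, in sparse graphs, it is uniquely maximized at $\alpha=1/2$, whatever the block probabilities and community sizes. Under power-law degrees, weaker normalization can produce stable limit laws and polynomially slower rates. For dense graphs we identify the normalization that takes the place of the Laplacian in estimation.
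\end{abstract}

\section{Introduction}
Spectral methods represent each node of a network by a row of a matrix of eigenvectors. Before computing them, one must decide how to rescale the adjacency matrix $A$ by the diagonal matrix $D$ of degrees. The family
\[
    D^{-\alpha}AD^{-\alpha},\qquad \alpha\in[0,1],
\]
contains the two usual choices: $A$ itself, and the symmetric Laplacian at $\alpha=1/2$.

The prevailing view is that the right choice depends on the network. \citet{TP} and \citet{CTP} compare $\alpha=0$ with $\alpha=1/2$ through the Chernoff information between the Gaussian limits of the embedded rows, and find that neither dominates. \citet{PH} prove a row-wise central limit theorem for the whole family under the random dot product graph (RDPG) model. They ask whether some values of $\alpha$ are systematically better, and which features of a network decide this. Their Gaussian diagnostic points to density, imbalance and block structure, and it favors values near $\alpha=1$ at low density.

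In this paper we answer that question using the actual errors of the embedding and of the clustering algorithm. For sparse graphs with degrees of larger order than $\log n$, the answer is $\alpha=1/2$, and it depends on none of these features.

The reason is easiest to see in a degree-corrected stochastic block model (DCSBM). To first order, the direction of a node's row is decided by a vote among its neighbors. A neighbor with degree parameter $\theta$ votes for its own community with weight $\theta^{1-2\alpha}$. In a sparse graph, once the neighbor's community is given, its degree parameter says nothing about the node being embedded. Unequal weights therefore only add noise, and the weights are equal precisely when $\alpha=1/2$. The other effect of $\alpha$ is to multiply the $i$th row by the observed number $d_i^{-\alpha}$. This changes the limiting covariance, but it can be undone, and row normalization removes it.

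Our contributions are the following.
\begin{enumerate}
\item \emph{A uniformly best normalization} (Theorem~\ref{Thm::Opt}). In every sparse RDPG, the Laplacian minimizes the limiting squared-error matrix, in the positive semidefinite order, over all regular diagonal normalizations. The exponent $1/2$ is also forced node by node. A normalization by residual sums of squares minimizes the squared-error matrix at every density.
\item \emph{Comparison with all estimators} (Theorems~\ref{Thm::Eff} and~\ref{Thm::Minimax}). In the sparse regime, some normalization is efficient at every node if and only if the model is a full-rank DCSBM, and then the Laplacian is efficient. Over all RDPGs it is minimax, with the exact constant.
\item \emph{The true clustering error} (Theorem~\ref{Thm::Clust}). We compute the misclassification exponent of the algorithm studied by \citet{PH}. In every sparse full-rank DCSBM it is largest at $\alpha=1/2$.
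\item \emph{Heavy tails} (Theorem~\ref{Thm::Heavy}). Under power-law degrees the Laplacian keeps its Gaussian limit and its rate. For $\alpha<1/2$, the rows can have stable limits or lose the signal altogether.
\end{enumerate}

The closest earlier result is due to \citet{KW}. They show that $\alpha=1/2$ leads to rate-optimal membership estimation in degree-corrected mixed membership models with severe heterogeneity. A comparison of rates cannot separate normalizations when all degrees have the same order. Ours uses exact constants and holds for each RDPG separately. Row-wise central limit theorems were proved by \citet{Ath}, \citet{TP}, \citet{Fan} and \citet{PH}; see also \citet{SB}. \citet{XX} attain the Cram\'er--Rao bound by adding a likelihood step to the adjacency embedding, whereas we ask what an eigendecomposition alone can attain. Sharp error exponents and recovery thresholds for spectral clustering without degree correction appear in \citet{AFWZ}, \citet{DLS} and \citet{Zhang}. \citet{AC} optimize $\alpha$ for detectability when the signal is weak, which is a different regime.

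The inequalities behind Theorem~\ref{Thm::Opt} are those of Gauss--Markov \citep{Aitken} and Rao--Blackwell. The first has also been used to weight principal components in factor models \citep{Choi}. Our observation is that both apply to graph embeddings once these are put on a common scale, and that they single out the Laplacian.

Section~\ref{Sec::Emb} defines the embeddings, and Section~\ref{Sec::RDPG} identifies the optimal one. Sections~\ref{Sec::Block}, \ref{Sec::Clust} and~\ref{Sec::Heavy} treat efficiency, clustering and heavy tails. Section~\ref{Sec::Disc} discusses the scope of the results. The longer proofs are in the appendices.

\section{Normalized Spectral Embeddings}\label{Sec::Emb}
Different normalizations estimate different population quantities. To compare them, we undo the normalization after the eigendecomposition.

\begin{definition}[Normalized Spectral Embedding]
Let $W$ be a positive diagonal matrix. Let the diagonal matrix $\hat\Lambda$ contain the $r$ largest eigenvalues of $W^{1/2}AW^{1/2}$, and let $\hat U$ contain corresponding orthonormal eigenvectors. The $W$-normalized embedding is
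\[
    \hat X_W=W^{-1/2}\hat U\hat\Lambda^{1/2}.
\]
If $W$ or the square root is undefined, we set $\hat X_W=0$.
\end{definition}

Multiplying $W$ by a scalar does not change $\hat X_W$. The choice $W=I$ gives the adjacency embedding, and we call $\hat X_{D^{-1}}$ the Laplacian embedding. For $W=D^{-2\alpha}$, the matrix $\hat X_W$ is the degree-$\alpha$ embedding of \citet{PH} with its $i$th row multiplied by $d_i^\alpha$. The two coincide after their rows are scaled to unit length.

\section{Optimal Normalization in Random Dot Product Graphs}\label{Sec::RDPG}
\begin{model}\label{Model::RDPG}
Let $\xi,\xi_1,\xi_2,\ldots$ be independent with law $F$ on $\R^r$. Let $X$ have rows $\rho_n^{1/2}\xi_i^\top$, $i\le n$, and put $P=XX^\top$. Given the latent positions, $A$ is symmetric with zero diagonal, and its entries $a_{ij}\sim\mathrm{Bern}(p_{ij})$, $i<j$, are independent.
\end{model}

Write $\delta_n=n\rho_n$, $\mu=\E[\xi]$ and $\gamma(x)=\ip{x}{\mu}$. A node at $x$ has expected degree close to $\delta_n\gamma(x)$.

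\begin{condition}\label{Cond}
\textup{(a)} The support $\X$ of $F$ is compact and spans $\R^r$. For $x,y\in\X$, we have $0\le\ip xy<1$ and $\gamma(x)>0$.
\textup{(b)} Either $\rho_n\equiv1$ (the dense regime) or $\rho_n\to0$ (the sparse regime), and $\delta_n/\log n\to\infty$.
\end{condition}

We assume Condition~\ref{Cond} in Sections~\ref{Sec::RDPG}--\ref{Sec::Clust}. The competing normalizations are as follows.

\begin{definition}[Regular Normalization]
A profile is a measurable function on $\X$ that is bounded between two positive constants. Let $\mathcal W$ be a fixed family of profiles with common bounds, totally bounded in the supremum norm. A sequence $W$ of random diagonal matrices is regular, with possibly random profiles $w_n\in\mathcal W$, if after multiplying $W$ by a scalar,
\[
    \max_i|W_{ii}-w_n(\xi_i)|\overset p\longrightarrow0.
\]
Both $W$ and $w_n$ may depend on the graph and on the latent positions.
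\end{definition}

\begin{example}
The degrees satisfy $\max_i|d_i/\delta_n-\gamma(\xi_i)|\to0$ in probability. Hence $D^{-2\alpha}$ is regular with profile $\gamma^{-2\alpha}$. More generally, $(D+\tau I)^{-2\alpha}$ is regular however $\alpha\in[0,1]$ and $\tau\ge0$ are selected. Its profile is $((\gamma+t)/(1+t))^{-2\alpha}$ with $t=\tau/\delta_n$.
\end{example}

Let $v(x,y)=\ip xy(1-\ip xy)$ in the dense regime and $v(x,y)=\ip xy$ in the sparse regime. Put $\bar v(y)=\E[v(\xi,y)]$, so that $\bar v=\gamma$ in the sparse regime. For a profile $w$, define
\begin{align*}
    \Upsilon_w&=\E[w(\xi)\xi\xi^\top],&
    h_w(y)&=w(y)\Upsilon_w^{-1}y,\\
    \Sigma_w(x)&=\E[v(x,\xi)h_w(\xi)h_w(\xi)^\top],&
    R_w&=\E[\Sigma_w(\xi)]=\E[\bar v(\xi)h_w(\xi)h_w(\xi)^\top].
\end{align*}
The loss of an estimator $\tilde X$ is $\loss(\tilde X)=\min_O\|\tilde XO-X\|_F^2$, the minimum being over orthogonal matrices.

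\begin{theorem}\label{Thm::Limit}
Let $W$ be regular with profiles $w_n$. There are orthogonal matrices $Q_n$ such that
\begin{align*}
    (\hat X_WQ_n-X)^\top(\hat X_WQ_n-X)&=R_{w_n}+o_P(1),\\
    \loss(\hat X_W)&=\tr R_{w_n}+o_P(1),\\
    (2\delta_n)^{-1}\|\hat X_W\hat X_W^\top-P\|_F^2&=\tr\big(\E[\xi\xi^\top]R_{w_n}\big)+o_P(1).
\end{align*}
Let $\hat\xi_i^\top$ be the $i$th row of $\rho_n^{-1/2}\hat X_WQ_n$. Suppose that $w_n=w$ is fixed and that $W$ is equivariant under relabeling of the nodes. Then, for fixed $i$, the pair $(\xi_i,\sqrt{\delta_n}(\hat\xi_i-\xi_i))$ converges in distribution to $(\xi,G)$, where $G$ given $\xi$ is $N(0,\Sigma_w(\xi))$.
\end{theorem}

\paragraph{Proof Sketch}
The eigenvector equation gives $\hat\xi_i-\xi_i\approx\delta_n^{-1}\sum_j(a_{ij}-p_{ij})h_w(\xi_j)$. The weight of node $i$ itself has canceled, so no Taylor expansion of $W$ is needed. This is why $W$ may depend on the data so freely. The details are in Appendix~\ref{App::Limit}.

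\medskip
We now state the main result. Let $\hat P=\hat X_I\hat X_I^\top$ be the rank-$r$ truncation of $A$. Let $V$ be the diagonal matrix of residual sums of squares, $V_{ii}=\sum_j(a_{ij}-\hat p_{ij})^2$.

\begin{theorem}\label{Thm::Opt}
Let $R_*=\big(\E[\xi\xi^\top/\bar v(\xi)]\big)^{-1}$ and $h_*=h_{1/\bar v}$.
\begin{enumerate}
\item[\textup{(a)}] For every profile $w$,
\begin{equation}\label{Eq::GM}
    R_w=R_*+\E\big[\bar v(\xi)\,(h_w-h_*)(\xi)\,(h_w-h_*)(\xi)^\top\big]\succeq R_*.
\end{equation}
In both regimes, $V^{-1}$ is regular with profile $1/\bar v$. It therefore minimizes all three limits in Theorem~\ref{Thm::Limit} over the regular normalizations.
\item[\textup{(b)}] In the sparse regime the same is true of $D^{-1}$, and
\[
    \loss(\hat X_{D^{-1}})\overset p\longrightarrow\mathcal K(F):=\sum_{k=1}^r\lambda_k^{-1},
\]
where $\lambda_1,\ldots,\lambda_r$ are the eigenvalues of $\E[\xi\xi^\top/\gamma(\xi)]$. Every $\alpha\ne1/2$ has a strictly larger limiting loss unless $\gamma(\xi)$ takes at most $r$ values.
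\item[\textup{(c)}] In the sparse regime, every profile $w$ has a companion $\tilde w$ of the form $\tilde w(y)=g(y/\|y\|)/\|y\|$ such that, for all $x\in\X$ and all convex $\varphi:\R^r\to\R$,
\begin{equation}\label{Eq::RB}
    \E\big[\ip x\xi\varphi(h_{\tilde w}(\xi))\big]\le\E\big[\ip x\xi\varphi(h_w(\xi))\big].
\end{equation}
In particular, $\Sigma_{\tilde w}(x)\preceq\Sigma_w(x)$ for all $x$. Equality holds for all $x$ only if $w=\tilde w$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Every profile satisfies $\E[h_w(\xi)\xi^\top]=I_r$. Since $\bar v(y)h_*(y)=R_*y$, it follows that $\E[\bar v\,h_wh_*^\top]=R_*$ for every $w$, including $w=1/\bar v$. Expanding the square gives \eqref{Eq::GM}. Regularity of $V^{-1}$ is Lemma~\ref{Lm::Resid}.

(b) Here $\bar v=\gamma$, and $D^{-1}$ has profile $1/\gamma$. If $w=\gamma^{-2\alpha}$ and $\tr R_w=\tr R_*$, then $h_w=h_*$ almost surely. This says that $\Upsilon_wR_*\xi=\gamma(\xi)^{1-2\alpha}\xi$. The matrix $\Upsilon_wR_*$ has at most $r$ eigenvalues.

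(c) Write $\xi=Su$ with $S=\norm\xi$, and set $g(u)=\E[S^2w(\xi)\mid u]/\E[S\mid u]$. Then $\E[S^2\tilde w(\xi)\mid u]=\E[S^2w(\xi)\mid u]$, so $\Upsilon_{\tilde w}=\Upsilon_w$ and
\[
    h_{\tilde w}(\xi)=\frac{\E[S\,h_w(\xi)\mid u]}{\E[S\mid u]}.
\]
Since $\ip x\xi=S\ip xu$ and $\ip xu\ge0$, Jensen's inequality given $u$ proves \eqref{Eq::RB}. The same conditioning gives $\Sigma_w(x)-\Sigma_{\tilde w}(x)=\E[\ip x\xi(h_w-h_{\tilde w})(h_w-h_{\tilde w})^\top]$. If this vanishes for all $x$, averaging over $x\sim F$ gives $h_w=h_{\tilde w}$, and hence $w=\tilde w$, almost surely.
\end{proof}

\paragraph{Interpretation}
The best weight for a node is the reciprocal of the variance of its degree. In a sparse graph that variance equals the mean, which gives the symmetric Laplacian. The numbers $\lambda_k$ are the limiting nonzero eigenvalues of the population Laplacian. The matrix $\hat P$ is the least-squares fit to $A$, yet as an estimator of $P$ it is asymptotically dominated in the unweighted Frobenius norm.

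Part (c) shows that the exponent $1/2$ does not come from averaging over nodes. A normalization can be improved at all nodes at once unless its weight is inversely proportional to the expected degree along each ray of the latent space.

\section{Efficiency Under Block Models}\label{Sec::Block}
We call the model a full-rank DCSBM if $\xi=\Theta\nu_Z$, where $\Theta>0$, $Z\in\{1,\ldots,r\}$, and $\nu_1,\ldots,\nu_r$ is a basis of $\R^r$. It is a stochastic block model (SBM) if $\Theta$ is constant. Write $B_{k\ell}=\ip{\nu_k}{\nu_\ell}$ and $\pi_k=\Pp(Z=k)$. Let $\nu_1^*,\ldots,\nu_r^*$ be the dual basis. Since $\Upsilon_w$ is a linear combination of the matrices $\nu_k\nu_k^\top$,
\begin{equation}\label{Eq::Dual}
    h_w(\theta\nu_k)=\frac{\theta\,w(\theta\nu_k)}{\E[\Theta^2w(\Theta\nu_k)\mathbf 1\{Z=k\}]}\,\nu_k^*.
\end{equation}
In particular, all profiles of the form $w(\theta\nu_k)=c_k/\theta$ have the same function $h_w$ as the Laplacian.

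In the sparse regime, if the other latent positions are known, the Fisher information for a node at $x$ is asymptotic to $\delta_n\mathcal I(x)$, where $\mathcal I(x)=\E[\xi\xi^\top/\ip x\xi]$.

\begin{theorem}\label{Thm::Eff}
In the sparse regime, suppose that $\ip xy>0$ for all $x,y\in\X$. The following are equivalent.
\begin{enumerate}
\item[\textup{(i)}] Some profile $w$ satisfies $\Sigma_w(x)\preceq\Sigma_{w'}(x)$ for all profiles $w'$ and all $x\in\X$.
\item[\textup{(ii)}] The Laplacian is efficient: $\Sigma_{1/\gamma}(x)=\mathcal I(x)^{-1}$ for all $x\in\X$.
\item[\textup{(iii)}] The model is a full-rank DCSBM.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $w_x(y)=1/\ip xy$. The proof of \eqref{Eq::GM}, with $\ip x\cdot$ in place of $\bar v$, shows that $\Sigma_w(x)\succeq\mathcal I(x)^{-1}$, with equality exactly when $h_w=h_{w_x}$ almost surely. Thus (ii) implies (i). Under (iii), both $1/\gamma$ and $w_x$ have the form $c_k/\theta$, so (ii) follows from \eqref{Eq::Dual}.

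Assume (i) and fix $x_0\in\X$. Then $h_{w_x}=h_w=h_{w_{x_0}}$ almost surely for each $x$. By continuity,
\[
    \mathcal I(x_0)\mathcal I(x)^{-1}y=\frac{\ip xy}{\ip{x_0}y}\,y\qquad\text{for all }x,y\in\X.
\]
So each $y\in\X$ is a common eigenvector of these matrices. Because $\X$ spans $\R^r$, its eigenvalues determine $y/\ip{x_0}y$. Common eigenvectors with distinct lists of eigenvalues are linearly independent. Hence $\X$ lies on at most $r$ rays, and since it spans $\R^r$, (iii) holds.
\end{proof}

Substituting $w=\gamma^{-2\alpha}$ into \eqref{Eq::Dual} gives the cost of any other exponent.

\begin{corollary}\label{Cor::DC}
In a sparse full-rank DCSBM with positive entries $B_{k\ell}$ and with $\Theta$ independent of $Z$,
\[
    \Sigma_{\gamma^{-2\alpha}}(x)=\frac{\E[\Theta]\,\E[\Theta^{3-4\alpha}]}{\E[\Theta^{2-2\alpha}]^2}\;\mathcal I(x)^{-1}.
\]
The factor exceeds $1$ unless $\alpha=1/2$ or $\Theta$ is constant. In a full-rank SBM, dense or sparse, $\Sigma_w$ does not depend on $w$.
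\end{corollary}

Outside block models, likelihood methods can improve on the Laplacian. They cannot improve on it by a fixed factor in all models.

\begin{theorem}\label{Thm::Minimax}
In the sparse regime, $\E[\loss(\hat X_{D^{-1}})]\to\mathcal K(F)$ for every $F$. For each $r$, every sequence of estimators $\tilde X$ satisfies
\[
    \sup_F\,\liminf_{n\to\infty}\frac{\E[\loss(\tilde X)]}{\mathcal K(F)}\ge1,
\]
where $F$ ranges over the laws on $\R^r$ satisfying Condition~\ref{Cond}. This holds even if the estimators know $F$ and $\rho_n$.
\end{theorem}

The proof is in Appendix~\ref{App::Minimax}.

\section{Misclassification Rates of Spectral Clustering}\label{Sec::Clust}
In this section the model is a full-rank DCSBM with $r\ge2$, with positive entries $B_{k\ell}$, and with $\Theta$ independent of $Z$. Let $f$ be positive and locally Lipschitz on $(0,\infty)$. Take $W_{ii}=f(d_i/\delta_n)$, which has profile $w=f\circ\gamma$. Scale the rows of $\hat X_W$ to unit length, and cluster them by a global minimizer of the $k$-means objective with $r$ centers. Ties and undefined cases may be resolved arbitrarily. For $f(t)=t^{-2\alpha}$, this is Algorithm~1 of \citet{PH}.

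Let $\mathcal M_n$ be the expected proportion of misclassified nodes, given the latent positions, after the best permutation of labels. Put $\phi(t)=\log(1+t)$ in the dense regime and $\phi(t)=t$ in the sparse regime. With $\bar\nu_k=\nu_k/\norm{\nu_k}$, define
\begin{align*}
    \Psi_{k\ell,\theta}(s)&=\E\Big[\phi\Big(\ip{\theta\nu_k}{\xi}\big(e^{s\ip{\bar\nu_\ell-\bar\nu_k}{h_w(\xi)}}-1\big)\Big)\Big],\\
    J_w&=\min_{k\ne\ell}\ \min_{\theta\in\operatorname{Supp}(\Theta)}\ \sup_{s\ge0}\,\{-\Psi_{k\ell,\theta}(s)\}.
\end{align*}
Write $J(\alpha)$ for $J_w$ when $w=\gamma^{-2\alpha}$.

\begin{theorem}\label{Thm::Clust}
Almost surely, $\mathcal M_n=\exp\{-(J_w+o(1))\delta_n\}$. Moreover:
\begin{enumerate}
\item[\textup{(a)}] In an SBM, dense or sparse, $J_w$ is the same for every normalization.
\item[\textup{(b)}] In the sparse regime, $J_w\le J(1/2)$ for every normalization.
\item[\textup{(c)}] In the sparse regime, with $\theta_0=\min\operatorname{Supp}(\Theta)$ and $b_k=\pi_k\sqrt{B_{kk}}$,
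\begin{align*}
    J(\alpha)&=\theta_0\min_{k\ne\ell}\,\max_{s>0}\,\E\big[\Theta\,\psi_{k\ell}(s\Theta^{1-2\alpha})\big],\\
    \psi_{k\ell}(s)&=\pi_kB_{kk}(1-e^{-s/b_k})+\pi_\ell B_{k\ell}(1-e^{s/b_\ell}).
\end{align*}
If $\Theta$ is not constant, then $J$ is strictly increasing on $[0,1/2]$ and strictly decreasing on $[1/2,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
The formula for $\mathcal M_n$ is proved in Appendix~\ref{App::Clust}. In an SBM, \eqref{Eq::Dual} does not involve $w$, which gives (a). For (b), apply \eqref{Eq::RB} with $\varphi(y)=e^{s\ip{\bar\nu_\ell-\bar\nu_k}{y}}-1$, and note that $h_{\tilde w}=h_{1/\gamma}$ by \eqref{Eq::Dual}.

The formula in (c) follows from \eqref{Eq::Dual} after rescaling $s$. The function $\psi=\psi_{k\ell}$ is strictly concave and tends to $-\infty$. Also $\psi'(0)=\sqrt{B_{kk}}-B_{k\ell}/\sqrt{B_{\ell\ell}}>0$, because $B$ is positive definite. So $\psi$ has a unique maximizer $s_*>0$. Let $q=1-2\alpha\ne0$, let $s$ be optimal for $q$, and let $t\in[0,1)$. With $s'=s^ts_*^{1-t}$, the number $s'\Theta^{tq}=(s\Theta^q)^ts_*^{1-t}$ lies between $s\Theta^q$ and $s_*$. Hence $\psi(s'\Theta^{tq})\ge\psi(s\Theta^q)$, strictly unless $s\Theta^q=s_*$. If $\Theta$ is not constant, replacing $q$ by $tq$ therefore strictly increases the maximum for every pair $k\ne\ell$.
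\end{proof}

\paragraph{Interpretation}
Consider two balanced communities with $B_{11}=B_{22}$. Then $J(1/2)=\theta_0\E[\Theta](\sqrt{B_{11}}-\sqrt{B_{12}})^2/2$, which agrees with the minimax exponent of \citet{GMZZ}. Any other fixed $\alpha$ can lose almost all of it. Indeed, if $\log\Theta$ is uniform on an interval of length $L$ under the size-biased law of $\Theta$, then $J(\alpha)/J(1/2)=O(1/L)$, since the positive part of $t\mapsto\psi_{k\ell}(e^t)$ is integrable.

Part (a) applies to the models in which \citet{PH} evaluate their diagnostic. By Corollary~\ref{Cor::DC}, the unit-length rows have the same Gaussian limit for all $\alpha$ in these models. The diagnostic nevertheless varies with $\alpha$, because it evaluates a Gaussian approximation about $\sqrt{\delta_n}$ standard deviations from its center. There the factor $d_i^{-\alpha}$ no longer cancels from the approximation, although it cancels exactly from the algorithm. The resulting preferences do not reflect differences in the true error exponent.

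\section{Heavy-Tailed Degrees}\label{Sec::Heavy}
The factor in Corollary~\ref{Cor::DC} involves $\E[\Theta^{3-4\alpha}]$, which can be infinite for a power law. We now describe what happens in that case.

\begin{model}\label{Model::Heavy}
In Model~\ref{Model::RDPG}, let $\xi_i=\min(\Theta_i^\circ,m_n)\,\eta_i$. The law of $\eta_i$ satisfies Condition~\ref{Cond}\textup{(a)}. The variable $\Theta_i^\circ$ is independent of $\eta_i$, with $\Pp(\Theta^\circ_i>t)=t^{-a}$ for $t\ge1$, where $a>1$. Both $\delta_n$ and the cutoff $m_n$ are positive powers of $n$, with $\rho_nm_n^2\to0$ and $m_n^a/n\to0$.
\end{model}

The first restriction keeps the edge probabilities small. The second ensures that the cutoff is reached. Below, $\gamma$, $h_w$ and $\Sigma_w$ are computed from the law of $\Theta^\circ\eta$, and $x_n\ll y_n$ means $x_n/y_n\to0$. Limits given $\xi_i=x$ are joint limits, as in Theorem~\ref{Thm::Limit}.

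\begin{theorem}\label{Thm::Heavy}
Under Model~\ref{Model::Heavy}, let $W=D^{-2\alpha}$ and $w=\gamma^{-2\alpha}$ with $\alpha\in[0,1/2]$. Put $q=1-2\alpha$, and suppose that $\beta:=(a-1)/q\in(1,\infty]$.
\begin{enumerate}
\item[\textup{(a)}] If $\beta>2$ and $m_n^q\ll\delta_n$, then $\sqrt{\delta_n}(\hat\xi_i-\xi_i)$ converges to $N(0,\Sigma_w(x))$ given $\xi_i=x$. For $\alpha=1/2$ these conditions always hold.
\item[\textup{(b)}] If $\beta<2$ and $\delta_n^{1/\beta}\ll m_n^q\ll\delta_n$, then $\delta_n^{1-1/\beta}(\hat\xi_i-\xi_i)$ converges, given $\xi_i=x$, to the $\beta$-stable law with log-characteristic function
\[
    s\mapsto\E\left[\ip x\eta\int_0^\infty\Big(e^{\mathrm it^q\ip s{h_w(\eta)}}-1-\mathrm it^q\ip s{h_w(\eta)}\Big)\,a\,t^{-a}\,dt\right].
\]
\item[\textup{(c)}] If $\delta_n\ll m_n^q$, then the $r$ leading eigenvectors of $D^{-\alpha}AD^{-\alpha}$ are asymptotically orthogonal to the column space of $D^{-\alpha}X$.
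\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{App::Heavy}. For the adjacency embedding, part (b) applies when $2<a<3$. Its central limit theorem can thus fail even though the degree parameters have finite variance and the embedding is consistent. Part (c) is caused by the stars around hubs, a mechanism known for adjacency eigenvalues from \citet{CLV}.

\section{Discussion}\label{Sec::Disc}
In sparse RDPGs, tuning $\alpha$ brings no first-order gain for estimating $X$ or $P$. In sparse full-rank DCSBMs, no value of $\alpha$ improves on the clustering exponent at $1/2$. Density does matter, because in dense graphs the variance of a degree differs from its mean. For estimation, the remedy is to replace $D$ by $V$ and keep the exponent $1/2$.

The results have several limits. They assume the correct embedding dimension, a fixed signal strength, and degrees of larger order than $\log n$. Theorem~\ref{Thm::Clust} does not determine subexponential factors. These may depend on $\alpha$ and may matter in small networks, such as those simulated by \citet{PH}. We do not identify the best normalization for clustering in a dense DCSBM with nonconstant $\Theta$. Theorem~\ref{Thm::Heavy} leaves out $\beta\le1$, the boundary cases, and small cutoffs when $\beta<2$.

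\begin{thebibliography}{99}\small
\bibitem[Abbe et al.(2020)]{AFWZ} E. Abbe, J. Fan, K. Wang and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Ann. Statist.} 48, 2020.
\bibitem[Aitken(1935)]{Aitken} A. C. Aitken. On least squares and linear combination of observations. \emph{Proc. Roy. Soc. Edinburgh} 55, 1935.
\bibitem[Ali and Couillet(2018)]{AC} H. T. Ali and R. Couillet. Improved spectral community detection in large heterogeneous networks. \emph{J. Mach. Learn. Res.} 18, 2018.
\bibitem[Athreya et al.(2016)]{Ath} A. Athreya, C. E. Priebe, M. Tang, V. Lyzinski, D. J. Marchette and D. L. Sussman. A limit theorem for scaled eigenvectors of random dot product graphs. \emph{Sankhya A} 78, 2016.
\bibitem[Boucheron et al.(2013)]{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Cape et al.(2019)]{CTP} J. Cape, M. Tang and C. E. Priebe. On spectral embedding performance and elucidating network structure in stochastic blockmodel graphs. \emph{Network Science} 7, 2019.
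\bibitem[Choi(2012)]{Choi} I. Choi. Efficient estimation of factor models. \emph{Econometric Theory} 28, 2012.
\bibitem[Chung et al.(2003)]{CLV} F. Chung, L. Lu and V. Vu. Spectra of random graphs with given expected degrees. \emph{Proc. Natl. Acad. Sci.} 100, 2003.
\bibitem[Deng et al.(2021)]{DLS} S. Deng, S. Ling and T. Strohmer. Strong consistency, graph Laplacians, and the stochastic block model. \emph{J. Mach. Learn. Res.} 22, 2021.
\bibitem[Fan et al.(2025)]{Fan} J. Fan, Y. Fan, J. Lv, F. Yang and D. Yu. Asymptotic theory of eigenvectors for latent embeddings with generalized Laplacian matrices. Preprint, 2025.
\bibitem[Gao et al.(2018)]{GMZZ} C. Gao, Z. Ma, A. Y. Zhang and H. H. Zhou. Community detection in degree-corrected block models. \emph{Ann. Statist.} 46, 2018.
\bibitem[Gill and Levit(1995)]{GL} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.
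\bibitem[Ke and Wang(2025)]{KW} Z. T. Ke and J. Wang. Optimal network membership estimation under severe degree heterogeneity. \emph{J. Amer. Statist. Assoc.} 120, 2025.
\bibitem[Lei and Rinaldo(2015)]{LR} J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.} 43, 2015.
\bibitem[Park and Hao(2026)]{PH} J. Park and N. Hao. Spectral embeddings of degree-$\alpha$ Laplacians in random dot product graphs. arXiv:2608.10845, 2026.
\bibitem[Sarkar and Bickel(2015)]{SB} P. Sarkar and P. J. Bickel. Role of normalization in spectral clustering for stochastic blockmodels. \emph{Ann. Statist.} 43, 2015.
\bibitem[Tang and Priebe(2018)]{TP} M. Tang and C. E. Priebe. Limit theorems for eigenvectors of the normalized Laplacian for random graphs. \emph{Ann. Statist.} 46, 2018.
\bibitem[Tropp(2012)]{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
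\bibitem[Xie and Xu(2023)]{XX} F. Xie and Y. Xu. Efficient estimation for random dot product graphs via a one-step procedure. \emph{J. Amer. Statist. Assoc.} 118, 2023.
\bibitem[Zhang(2024)]{Zhang} A. Y. Zhang. Fundamental limits of spectral clustering in stochastic block models. arXiv:2301.09289, 2024.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{Thm::Limit}}\label{App::Limit}
\subsection{Notation and Preliminaries}
We write $\delta=\delta_n$, $\rho=\rho_n$, $\Xi=\rho^{-1/2}X$ and $E=A-P$. The constants $c,C>0$ do not depend on $n$ and may change from line to line. For a matrix $Y$ with $r$ columns, $Y_i$ is its $i$th row, written as a column. We use two known facts.
\begin{enumerate}
\item[(F1)] Under Condition~\ref{Cond}, for each $L$ there is a $C$ such that $\norm E\le C\sqrt\delta$ with probability at least $1-n^{-L}$, given the latent positions \citep[Theorem~5.2]{LR}. The diagonal of $E$ has norm at most $1$.
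\item[(F2)] If $R$ has exchangeable rows and $\norm R_F=o_P(t_n)$, then $\sqrt n\norm{R_1}=o_P(t_n)$. Indeed, $\Pp(\sqrt n\norm{R_1}>\varepsilon t_n)\le\E[1\wedge\norm R_F^2/(\varepsilon t_n)^2]$. This device is used by \citet{PH}.
\end{enumerate}
Given $W$, set
\begin{equation}\label{Eq::Setup}
    Y=\frac{W^{1/2}\Xi}{\sqrt n},\qquad N=\frac{W^{1/2}EW^{1/2}}{\delta},\qquad M=YY^\top+N,\qquad Z=\frac{W^{1/2}\hat X_WQ_n}{\sqrt\delta}.
\end{equation}
In the appendices $Z$ always denotes this matrix, and community labels are written $z_i$. We have $M=W^{1/2}AW^{1/2}/\delta$, and $ZZ^\top$ is the truncation of $M$ to its $r$ largest eigenvalues. We choose $Q_n$, by polar decomposition, so that $Y^\top Z$ is symmetric positive semidefinite. Put $\Delta=Z-Y$ and $\Upsilon_n=Y^\top Y$.

\subsection{Helper Lemmas}
\begin{lemma}\label{Lm::Pert}
Suppose that the eigenvalues of $\Upsilon_n$ lie in $[c_0,1/c_0]$. If $\norm N$ is small enough in terms of $c_0$, then
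\[
    \norm\Delta_F\le C\norm{NY}_F,\qquad\norm{\Delta\Upsilon_n-NY-N\Delta}_F\le C\big(\|Y^\top NY\|_F+\norm{NY}_F^2\big),
\]
where $C$ depends only on $c_0$ and $r$.
\end{lemma}

\begin{proof}
Weyl's inequality gives $\|ZZ^\top-YY^\top\|\le2\norm N$. So the part of $Z$ orthogonal to the columns of $Y$ has norm $O(\norm N^{1/2})$. Also $(Y^\top Z)^2=Y^\top ZZ^\top Y=\Upsilon_n^2+O(\norm N)$, whence $Y^\top Z=\Upsilon_n+O(\norm N)$. Thus $\norm\Delta_F=O(\norm N^{1/2})$.

The matrix $S=Y^\top\Delta$ is symmetric. The eigenvector equation $MZ=ZZ^\top Z$ rearranges to
\begin{equation}\label{Eq::Eig}
    \Delta Z^\top Z=NY+N\Delta-Y(S+\Delta^\top\Delta).
\end{equation}
Multiplying by $Y^\top$ gives $SZ^\top Z+\Upsilon_nS=Y^\top NZ-\Upsilon_n\Delta^\top\Delta$. Taking the inner product with $S$ yields
\[
    \norm S_F\le C\big(\|Y^\top NY\|_F+\norm{NY}_F\norm\Delta_F+\norm\Delta_F^2\big).
\]
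Now \eqref{Eq::Eig} gives $\norm\Delta_F\le C(\norm{NY}_F+\norm N\norm\Delta_F+\norm\Delta_F^2)$. The last two terms can be absorbed, which proves the first bound. The second follows from \eqref{Eq::Eig}, since $Z^\top Z-\Upsilon_n=2S+\Delta^\top\Delta$.
\end{proof}

\begin{lemma}\label{Lm::Resid}
We have $\max_i|V_{ii}/\delta-\bar v(\xi_i)|\to0$ in probability.
\end{lemma}

\begin{proof}
Let $\Pi$ and $\hat\Pi$ project onto the column spaces of $X$ and $\hat X_I$. Since $\hat P=A\hat\Pi$, we have $V_{ii}=d_i-\sum_j\hat p_{ij}^2$ and $\hat P-P=E\Pi+A(\hat\Pi-\Pi)$. By Bernstein's inequality, all rows of $E\Pi$ have norm $O_P(\sqrt{\rho\log n})$. By (F1) and Lemma~\ref{Lm::Pert}, $\|\hat\Pi-\Pi\|=O_P(\delta^{-1/2})$, so all rows of $A(\hat\Pi-\Pi)$ have norm $O_P(1)$. Both bounds are uniform over the rows and are $o_P(\sqrt\delta)$. Finally, $\sum_jp_{ij}^2=\delta\rho\,(\xi_i^\top\E[\xi\xi^\top]\xi_i+o_P(1))$ and $d_i=\delta(\gamma(\xi_i)+o_P(1))$, uniformly in $i$.
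\end{proof}

\subsection{Completion of the Proof}
Let $H_w$ have rows $h_w(\xi_j)^\top$. We claim that, uniformly over $w\in\mathcal W$,
\begin{equation}\label{Eq::Quad}
    \frac{H_w^\top E^2H_w}{n\delta}-R_w\overset p\to0,\qquad\frac{H_w^\top EH_w}{n\sqrt\delta}\overset p\to0,\qquad\frac{\Xi^\top EH_w}{n\sqrt\delta}\overset p\to0.
\end{equation}
On the event in (F1), all three expressions are Lipschitz in $w$ for the supremum norm, and the diagonal of $E$ contributes $o(1)$. It is therefore enough to fix $w$ and delete that diagonal.

Condition on the latent positions. The last two numerators are centered, with entries of variance $O(n\delta)$. The first numerator is $\sum_i(EH_w)_i(EH_w)_i^\top$. Its mean, divided by $n\delta$, tends to $R_w$ by the law of large numbers. Each summand has entries of variance $O(\delta^2)$. Two summands share only one edge variable, and their entries have covariance $O(\rho)$. Chebyshev's inequality now proves \eqref{Eq::Quad}.

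By regularity, $\Upsilon_n=\Upsilon_{w_n}+o_P(1)$ and $\|W\Xi\Upsilon_n^{-1}-H_{w_n}\|_F=o_P(\sqrt n)$. With (F1) and \eqref{Eq::Quad}, this gives $\norm N=O_P(\delta^{-1/2})$ and $Y^\top NY=o_P(\delta^{-1/2})$. Lemma~\ref{Lm::Pert} then yields, in Frobenius norm,
\begin{equation}\label{Eq::Exp}
    \mathcal E:=\hat X_WQ_n-X=\sqrt\delta\,W^{-1/2}\Delta=\frac{EH_{w_n}}{\sqrt{n\delta}}+o_P(1).
\end{equation}
Hence $\mathcal E^\top\mathcal E=R_{w_n}+o_P(1)$ and $\norm{\Pi\mathcal E}_F=o_P(1)$. For every orthogonal $O$, we have $\|\hat X_WQ_n-XO\|_F\ge\norm{(I-\Pi)\mathcal E}_F$, which gives the formula for the loss. The third formula follows by expanding $\hat X_W\hat X_W^\top-P=\mathcal EX^\top+X\mathcal E^\top+\mathcal E\mathcal E^\top$ and using $X^\top X/\delta\to\E[\xi\xi^\top]$.

For the last assertion, (F2) and \eqref{Eq::Exp} give
\[
    \sqrt\delta(\hat\xi_i-\xi_i)=\delta^{-1/2}\sum_{j\ne i}(a_{ij}-p_{ij})h_w(\xi_j)+o_P(1).
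\]
Given $\xi_i$, the summands are independent, centered and bounded by $C\delta^{-1/2}$. Their total covariance tends to $\Sigma_w(\xi_i)$, so the Lindeberg--Feller theorem applies. \qed

\section{Proof of Theorem~\ref{Thm::Minimax}}\label{App::Minimax}
By (F1), Lemma~\ref{Lm::Pert}, and exponential concentration of the degrees and of $\Upsilon_n$, the loss of $\hat X_{D^{-1}}$ is at most $C$ with probability $1-O(n^{-2})$. It is always at most $Cn$, because the Laplacian has norm at most $1$. So the convergence in Theorem~\ref{Thm::Opt}(b) also holds in mean.

For the lower bound, fix a full-rank SBM $F_0$ with atoms $\nu_k$ and $0<B_{k\ell}<1$. Let $F$ be the law of $\nu_z+\varepsilon U$. Here $z\sim\pi$, and $U$ is independent of $z$, with a smooth density supported in the unit ball and finite Fisher information. For small $\varepsilon$, this law satisfies Condition~\ref{Cond}. We may assume that the rows $\tilde\xi_i$ of $\tilde\Xi=\rho^{-1/2}\tilde X$ lie in the unit ball, since projecting them onto it cannot increase the loss.

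Let $O$ minimize $\|\tilde\Xi O-\Xi\|_F$, and let $O_i$ be a minimizer when row $i$ is omitted. Let $\check\xi_i$ be the projection of $O_i^\top\tilde\xi_i$ onto the ball of radius $\varepsilon$ about $\nu_{z_i}$. It is a function of $A$, $z_i$ and $(\xi_j)_{j\ne i}$. With $L=\loss(\tilde X)/\delta$, we claim that
\begin{equation}\label{Eq::LOOAlign}
    n^{-1}\sum_i\|\check\xi_i-\xi_i\|^2\le L+C/n
\end{equation}
whenever $\Xi^\top\Xi/n\succeq\frac12\E[\xi\xi^\top]$, an event of probability $1-O(e^{-cn})$. The left side is at most $4\varepsilon^2$, so we may suppose that $L<4\varepsilon^2$. Then, for small $\varepsilon$, the singular values of $\tilde\Xi^\top\Xi/n$ are bounded below. Omitting one row changes this matrix, and hence its polar factor $O$, by $O(1/n)$. This proves \eqref{Eq::LOOAlign}.

The van Trees inequality \citep{GL} bounds the Bayes mean-square-error matrix below by the inverse of the sum of the prior information and the average Fisher information. Apply it to $\xi_i$ given $z_i=k$, with $A$ and the other positions as data. The prior information is fixed, and the Fisher information is $\delta(\mathcal I(x)+o(1))$. Since $\delta/n\to0$, \eqref{Eq::LOOAlign} gives
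\[
    \liminf_n\E[\loss(\tilde X)]\ge\sum_k\pi_k\tr\Big(\E[\mathcal I(\xi)\mid z=k]^{-1}\Big).
\]
As $\varepsilon\to0$, the right side tends to $\sum_k\pi_k\tr\,\mathcal I(\nu_k)^{-1}$, computed under $F_0$. This equals $\mathcal K(F_0)$ by Theorem~\ref{Thm::Eff}. Also $\mathcal K(F)\to\mathcal K(F_0)$. \qed

\section{Proof of the Error Exponent in Theorem~\ref{Thm::Clust}}\label{App::Clust}
Fix a sequence of latent positions in $\X$ whose empirical law converges to $F$, as happens almost surely. All probabilities are conditional on this sequence. Put $T_i=\delta^{-1}\sum_ja_{ij}h_w(\xi_j)$. The next lemma uses the leave-one-out method, as in \citet{AFWZ}.

\subsection{A Row Expansion at Exponential Scale}
\begin{lemma}\label{Lm::LOO}
Fix $\varepsilon,L>0$. For large $n$, outside an event of probability $e^{-L\delta}$, the inequality $\min_id_i\ge\varepsilon\delta$ implies
\[
    \max_i\|\hat\xi_i\|\le C,\qquad n^{-1}\sum_i\|\hat\xi_i-\xi_i\|^2=o(1),\qquad\max_i\|\hat\xi_i-T_i\|=o(1).
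\]
The $o(1)$ bounds are deterministic.
\end{lemma}

\begin{proof}
Choose $K$ so that $\Pp(\max_id_i>K\delta)\le e^{-2L\delta}$. We may assume that $\gamma(\X)\subset[\varepsilon,K]$. Replace $f$ by the continuous function that agrees with it on $[\varepsilon,K]$ and is constant on either side. This does not affect the claim, and $f$ is now Lipschitz and bounded between positive constants.

The norm $\norm E$ is a convex $\sqrt2$-Lipschitz function of the edge variables. Hence $\Pp(\norm E>\E\norm E+t)\le e^{-t^2/4}$ \citep[Theorem~6.10]{BLM}. With (F1), the event
\[
    \mathcal G=\{\norm E\le\delta^{3/4},\ \max_id_i\le K\delta\}
\]
has probability at least $1-2e^{-2L\delta}$. Let $Y^0$ have rows $w(\xi_j)^{1/2}\xi_j^\top/\sqrt n$. Whenever $\norm E\le2\delta^{3/4}$, the identity $A\mathbf 1=P\mathbf 1+E\mathbf 1$ and Lemma~\ref{Lm::Pert} give
\begin{equation}\label{Eq::L2}
    n^{-1}\sum_j(W_{jj}-w(\xi_j))^2=o(1),\qquad\|Z-Y^0\|_F=o(1).
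\end{equation}
This proves the second assertion.

Let $A^{(i)}$ be the graph with the edges at $i$ deleted. Define $W^{(i)}$, $M^{(i)}$ and $Z^{(i)}$ from it, using its own degrees. On $\mathcal G$ we have $\|A^{(i)}-P\|\le2\delta^{3/4}$. This inequality depends only on $A^{(i)}$, and it implies \eqref{Eq::L2} for $W^{(i)}$ and $Z^{(i)}$. When it holds, the numbers
\[
    u_{ij}=\sqrt n\,\|Z^{(i)}_j-Y^0_j\|+|W^{(i)}_{jj}-w(\xi_j)|
\]
therefore satisfy $n^{-1}\sum_ju_{ij}\le\epsilon_n$ for a deterministic sequence $\epsilon_n\to0$. Put $\bar u_i=1+\max_ju_{ij}$. Given $A^{(i)}$, the sum $\sum_ja_{ij}u_{ij}/\bar u_i$ has independent terms in $[0,1]$ and mean at most $\delta\epsilon_n$. By Chernoff's bound, it exceeds $s_n\delta$ with probability at most $(e\epsilon_n/s_n)^{s_n\delta}$. For $s_n=(\log(1/\epsilon_n))^{-1/2}$, this is eventually smaller than $e^{-2L\delta}/n$. We may thus work on $\mathcal G$ and assume that
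\begin{equation}\label{Eq::Nbr}
    \delta^{-1}\sum_ja_{ij}u_{ij}\le s_n\bar u_i\qquad\text{for all }i.
\end{equation}

Let $\zeta=\sqrt n\max_j\norm{Z_j}$, and let $G_i=W^{1/2}-(W^{(i)})^{1/2}$. Then
\[
    \delta(M-M^{(i)})=W^{1/2}(A-A^{(i)})W^{1/2}+G_iA^{(i)}W^{1/2}+(W^{(i)})^{1/2}A^{(i)}G_i.
\]
The $i$th entry of $G_i$ plays no role, since row and column $i$ of $A^{(i)}$ vanish. Its other entries are $O(1/\delta)$ at the neighbors of $i$ and zero elsewhere. All degrees, and hence $\|A^{(i)}\|$, are at most $K\delta$. Applying the three terms to $Z$ gives $\|(M-M^{(i)})Z\|_F\le C\zeta/\sqrt n$.

The $r$ leading eigenvalues of $M$ are bounded away from zero, while the remaining eigenvalues of $M^{(i)}$ are $o(1)$. Project $Z$ onto the column space of $Z^{(i)}$. The Davis--Kahan theorem gives
\[
    Z=Z^{(i)}O_i+R^{(i)},\qquad\|R^{(i)}\|_F\le C\|(M-M^{(i)})Z\|_F\le C\zeta/\sqrt n.
\]
The $r\times r$ matrix $O_i$ is $I_r+o(1)$, because both $Z$ and $Z^{(i)}$ are $Y^0+o(1)$. In particular, $\bar u_i\le C(1+\zeta)$. By Cauchy--Schwarz, $\delta^{-1}\sum_ja_{ij}\sqrt n\|R^{(i)}_j\|\le C\zeta/\sqrt\delta$. Combining these bounds with \eqref{Eq::Nbr}, we obtain, uniformly in $i$,
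\[
    \delta^{-1}\sum_ja_{ij}\Big(\sqrt n\,\|Z_j-Y_j^0\|+|W_{jj}-w(\xi_j)|\Big)=o(1)(1+\zeta).
\]
Since $Z^\top Z=\Upsilon_w+o(1)$, the eigenvector equation now gives
\[
    \hat\xi_i=(Z^\top Z)^{-1}\delta^{-1}\sum_ja_{ij}W_{jj}^{1/2}\sqrt n\,Z_j=T_i+o(1)(1+\zeta).
\]
We have $\norm{T_i}\le C$ and $\zeta\le C\max_i\|\hat\xi_i\|$. Hence $\zeta\le C+o(1)\zeta$, so $\zeta\le C$. The first and third assertions follow.
\end{proof}

\subsection{From Rows to Labels}
We first show that small degrees can be ignored. Let $J_0=\min_{x\in\X}\{-\E[\phi(-\ip x\xi)]\}$. For each $s>0$, Chernoff's bound gives, uniformly in $i$,
\[
    \delta^{-1}\log\Pp(d_i<\varepsilon\delta)\le s\varepsilon+\E\big[\phi\big(\ip{\xi_i}\xi(e^{-s}-1)\big)\big]+o(1).
\]
Since $\log n=o(\delta)$, the event $\{\min_id_i<\varepsilon\delta\}$ has an exponent at least $J_0-o_\varepsilon(1)$ as $\varepsilon\to0$.

Let $x=\theta\nu_k$ attain $J_0$, and take $\ell\ne k$. For $s\ge0$, the integrand of $\Psi_{k\ell,\theta}(s)$ is at least $\phi(-\ip x\xi)$ everywhere. By \eqref{Eq::Dual}, it is nonnegative on community $\ell$, where $\phi(-\ip x\xi)<0$. Hence $J_w<J_0$. We can therefore choose $\varepsilon$ and $L$ so that the conclusions of Lemma~\ref{Lm::LOO} hold outside an event of probability $e^{-J'\delta}$, for some $J'>J_w$.

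When they hold, the unit-length rows are within $o(1)$ of the vectors $\bar\nu_{z_i}$ in mean square. The optimal $k$-means cost is then $o(n)$. After relabeling, the centers are $\bar\nu_k+o(1)$, and this labeling is the best permutation. Each node is assigned to a nearest center. Put $T_{i\ell}=\ip{\bar\nu_\ell-\bar\nu_{z_i}}{T_i}$ and fix $y>0$. For large $n$, node $i$ is misclassified if $T_{i\ell}>y$ for some $\ell\ne z_i$, and it is correctly classified if $T_{i\ell}<-y$ for all $\ell\ne z_i$.

For $\xi_i=\theta\nu_k$, independence of the edges gives $\delta^{-1}\log\E[e^{s\delta T_{i\ell}}]=\Psi_{k\ell,\theta}(s)+o(1)$, uniformly in $i$ and in bounded $s$. The limit is smooth and convex, with derivative $\ip{\bar\nu_\ell-\bar\nu_k}{\theta\nu_k}<0$ at zero. Because $B_{k\ell}>0$, it is at least $cs-C$ for $s\ge0$. It follows that
\[
    \Psi^*_{k\ell,\theta}(y)=\sup_{s\ge0}\{sy-\Psi_{k\ell,\theta}(s)\}
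\]
is attained in a fixed bounded interval and is jointly continuous in $(\theta,y)$ for $y$ near zero.

Chernoff's bound gives $\Pp(T_{i\ell}\ge-y)\le\exp\{-\delta(\Psi^*_{k\ell,\theta}(-y)+o(1))\}$, uniformly in $i$. For fixed $i$, the G\"artner--Ellis theorem gives $\Pp(T_{i\ell}>y)\ge\exp\{-\delta(\Psi^*_{k\ell,\theta}(y)+o(1))\}$. Average the first bound over all nodes. Apply the second to one node whose parameters nearly attain $J_w$; its weight $1/n$ in $\mathcal M_n$ is $e^{-o(\delta)}$. The exceptional event is negligible in both bounds for small $y$, because $J'>J_w$. Letting $y\to0$ completes the proof. \qed

\section{Proof of Theorem~\ref{Thm::Heavy}}\label{App::Heavy}
\subsection{Common Estimates}
Take $i=1$. Write $m=m_n$, $\Theta_j=\min(\Theta_j^\circ,m)$ and $\sigma^2=\E[\Theta^{1+2q}]$. Then $\sigma^2\asymp1$ if $\beta>2$, and $\sigma^2\asymp m^{q(2-\beta)}$ if $\beta<2$. Let $\mu_n$ be the mean of the truncated law, and put $w_j=\ip{\xi_j}{\mu_n}^{-2\alpha}\asymp\Theta_j^{-2\alpha}$. Scale $W$ so that $W_{jj}=(d_j/\delta)^{-2\alpha}$. Define $Y^0$ and $N^0$ as in \eqref{Eq::Setup}, with $\diag(w_j)$ in place of $W$.

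The empirical mean of the positions is $\mu_n+O_P(m/\sqrt n)=\mu_n+o_P(\delta^{-1/2})$. Chernoff's bound therefore gives
\begin{equation}\label{Eq::H1}
    \max_j|W_{jj}/w_j-1|=O_P\big(\sqrt{\log n/\delta}\big).
\end{equation}
Since $\beta>1$, we have $\E[(\Theta^\circ)^{1+q}]<\infty$, and so $\Upsilon_n\to\Upsilon_w$ in probability.

For $u\ge1$, let $\mathcal S_u=\{j:\Theta_j^q\le u\}$. The entries of $N^0$ are $O(1/\delta)$. Given the positions, the variances in its $j$th row sum to at most $C\Theta_j^q\delta^{-1}\cdot n^{-1}\sum_k\Theta_k^q$. The matrix Bernstein inequality \citep{Tropp} and direct second-moment computations give
\begin{equation}\label{Eq::H2}
\begin{gathered}
    \|N^0_{\mathcal S_u\times\mathcal S_u}\|=O_P\big(\sqrt{u\log n/\delta}\big),\qquad\|N^0Y^0\|_F=O_P(\sigma/\sqrt\delta),\\
    \|(Y^0)^\top N^0Y^0\|_F=O_P\big(\sigma^2/\sqrt{n\delta}+1/\delta\big).
\end{gathered}
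\end{equation}
Taking $u=m^q$ bounds $\|N^0\|$. By \eqref{Eq::H1}, the first bound also holds for $N$. Replacing $(N^0,Y^0)$ by $(N,Y)$ changes the other two matrices by $O_P(m^{q/2}\log n/\delta)$.

Suppose that $m^q\ll\delta$. Both sides are powers of $n$, so $\norm N=o_P(1)$ and this change is $o_P(\delta^{-1/2})$. Lemma~\ref{Lm::Pert} gives
\begin{equation}\label{Eq::H3}
    \norm\Delta_F=O_P(\sigma/\sqrt\delta),\qquad\|\Delta\Upsilon_n-N^0Y^0-N\Delta\|_F=O_P(\sigma^2/\delta)+o_P(\delta^{-1/2}).
\end{equation}
Also,
\begin{equation}\label{Eq::H4}
    \sqrt n\,\Delta_1=W_{11}^{1/2}(\hat\xi_1-\xi_1),\qquad\sqrt n\,(N^0Y^0)_1=\frac{w_1^{1/2}}{\delta}\,\Gamma_n,\qquad\Gamma_n:=\sum_j(a_{1j}-p_{1j})w_j\xi_j.
\end{equation}
The term $j=1$ in $\Gamma_n$ is $o_P(1)$.

\subsection{The Three Regimes}
\emph{Part (a).} Here $\sigma=O(1)$ and $\norm{N\Delta}_F=o_P(\delta^{-1/2})$. By (F2), \eqref{Eq::H3} and \eqref{Eq::H4}, it suffices to find the limit of $\delta^{-1/2}\Upsilon_w^{-1}\Gamma_n$. Given $\xi_1=x$, its covariance tends to $\Sigma_w(x)$. Lindeberg's condition holds because $\E[(\Theta^\circ)^{1+2q}]<\infty$.

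\medskip\noindent
\emph{Part (b).} Put $b=\delta^{1/\beta}$, so that $\sqrt\delta\ll b$. Since $\beta(2-\beta)<1$, the quantity $\sigma^2=O(\delta^{2-\beta})$ is smaller than $b$ by a power of $n$. The remainder in \eqref{Eq::H3} is thus $o_P(b/\delta)$.

To handle $N\Delta$, let $u=b\log n$ and $\mathcal S=\mathcal S_u$. Given $\xi_1$, the expected number of neighbors of node $1$ outside $\mathcal S$ is $O(\delta\,\E[\Theta\mathbf 1\{\Theta^q>u\}])=O(\delta u^{-\beta})=o(1)$. So, with probability tending to one, node $1$ and all its neighbors lie in $\mathcal S$. On this event,
\[
    (N\Delta)_1=(N_{\mathcal S\times\mathcal S}\Delta)_1-\sum_{j\notin\mathcal S}\ip{Y_1}{Y_j}\Delta_j,
\]
where the restricted matrix is extended by zeros. By \eqref{Eq::H2} and \eqref{Eq::H3},
\[
    \norm{N_{\mathcal S\times\mathcal S}\Delta}_F=O_P(\sigma\sqrt b\log n/\delta)=o_P(b/\delta).
\]
Moreover, $\sum_{j\notin\mathcal S}\norm{Y_j}^2=O_P(u^{1-\beta})=O_P(b/\delta)$ and $\sqrt n\norm{Y_1}=O_P(1)$. By (F2) and Cauchy--Schwarz, $\sqrt n(N\Delta)_1=o_P(b/\delta)$. It remains to find the limit of $\Upsilon_w^{-1}\Gamma_n/b$ given $\xi_1=x$.

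The sum $\sum_{j\ne1}p_{1j}w_j\xi_j$ has variance $O(n\rho^2m\sigma^2)$. This is $o(\delta)$, because $\sigma^2=O(m)$ and $\rho m^2\to0$. We may therefore replace the sum by its mean. Fix $s\in\R^r$ and put $\chi=\ip s{\Upsilon_w^{-1}w_2\xi_2}/b$. The summands are independent and identically distributed, so the log-characteristic function is
\[
    (n-1)\rho\,\E\big[\ip x{\xi_2}(e^{\mathrm i\chi}-1-\mathrm i\chi)\big]+O(n\rho^2/b^2).
\]
The error term tends to zero. The atom at $\Theta_2=m$ contributes $O((m^q/b)^{1-\beta})=o(1)$. In the remaining integral, substitute $\Theta_2=b^{1/q}t$ and use $\delta b^{-\beta}=1$. Dominated convergence, valid because $1<\beta<2$, gives the stated limit.

\medskip\noindent
\emph{Part (c).} Put $\kappa_n=\sqrt{m^q/\delta}\to\infty$. Since $nm^{-a}\to\infty$, with probability tending to one there are $r$ nodes $i_1,\ldots,i_r$ with $\Theta_{i_k}=m$. Let $\mathcal N_k$ be the set of nodes with $\Theta_j\le2$ that are adjacent to $i_k$ and to none of the other chosen nodes. Since $\rho m\to0$, we have $|\mathcal N_k|\asymp\delta m$ with probability tending to one.

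The vectors $x_k=e_{i_k}+|\mathcal N_k|^{-1/2}\mathbf 1_{\mathcal N_k}$ have disjoint supports. As $M$ has nonnegative entries, $x_k^\top Mx_k\ge c\,m^{-\alpha}\sqrt{\delta m}/\delta=c\kappa_n$. For $k\ne\ell$ we have $x_k^\top Mx_\ell=O_P(1)$, because $M$ has bounded row sums on the nodes with $\Theta_j\le2$. Thus the $r$th largest eigenvalue of $M$ is at least $c\kappa_n$.

Dominated convergence gives $\sigma^2=o(m^q)$. By \eqref{Eq::H2} and the estimate following it, $\norm{NY}_F=o_P(\kappa_n)$. Therefore
\[
    \|\hat U^\top Y\|\le\frac{\norm{MY}}{c\kappa_n}\le\frac{\norm Y^3+\norm{NY}}{c\kappa_n}=o_P(1).
\]
The matrix $Y$ has the same column space as $D^{-\alpha}X$, and $Y^\top Y\to\Upsilon_w\succ0$. This proves (c). \qed

\end{document}
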